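# ON THE STRONG CONVERGENCE OF THE EXTRAGRADIENT METHOD FOR POLYNOMIAL MONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Ceng and Chou [*Taiwanese J. Math.*, 17 (2013), 911-936] obtained strong convergence of a relaxed extragradient method by attaching a hybrid projection step to it. In this paper we determine exactly which monotone polynomial mappings $A$ of a real Hilbert space make such a step superfluous for the extragradient method. With the usual step sizes, that method converges strongly for every solvable variational inequality governed by $A+\nabla f$, where $f$ is a convex polynomial and the constraints are finitely many convex polynomial inequalities, if and only if $A$ satisfies Browder's condition (S) or each derivative $A'(p)$ is angle-bounded on a closed subspace of finite codimension. For every other $A$, strong convergence fails for some linear $f$ and one linear inequality in a closed affine subspace. When the feasible set is a closed affine subspace, it never fails. The same statements hold for the proximal point method. As applications, we prove strong convergence of Korpelevich's Lagrangian method for convex polynomial programs having a saddle point. We also remove the hybrid step from the Ceng-Chou algorithm with constant parameters, for polynomial data satisfying the angle condition.

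*2020 Mathematics Subject Classification*: 47H05, 47J25, 49J40, 65K15.
*Key words and phrases*: Extragradient method, Variational inequality, Polynomial mapping, Angle-bounded operator, Constrained convex minimization, Strong convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C$. For a monotone mapping $F:C\to H$, we write $\mathrm{VI}(C,F)$ for the set of $p\in C$ with
$$\langle Fp,u-p\rangle\ge0,\quad\forall u\in C.$$
Two classical methods for this problem have the form
$$x_{n+1}=P_C(x_n-\lambda_nFy_n),\qquad x_0\in C.\tag{1.1}$$
The extragradient method of Korpelevich [18] takes $y_n=P_C(x_n-\lambda_nFx_n)$. The proximal point method [21] takes $y_n=x_{n+1}$. Both converge weakly under standard assumptions.

In 1991, Güler [15], building on Baillon [2], showed that the proximal point method need not converge strongly. Hundal [17] did the same for alternating projections in 2004, and Xu [22] for the gradient-projection method in 2011. Very recently, Bauschke and Tung [6] obtained such an example for FISTA. These examples use specially constructed convex functions or cones.

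In 2006, Nadezhkina and Takahashi [19] secured strong convergence of the extragradient method by adding a hybrid step. In 2013, Ceng and Chou [14] applied this idea to a common solution of three problems: minimize a convex function $f$ over $C$, solve $0\in\Phi x+Mx$, and solve $x=Sx$. Here $\Phi$ is inverse strongly monotone, $M$ is maximal monotone and $S$ is a strict pseudocontraction. They compute
$$\begin{cases}y_n=P_C(x_n-\lambda_n\nabla f(x_n)),\\ t_n=P_C(x_n-\lambda_n\nabla f(y_n)),\\ \hat t_n=(I+\mu_nM)^{-1}(t_n-\mu_n\Phi t_n),\\ z_n=(1-\alpha_n-\hat\alpha_n)x_n+\alpha_n\hat t_n+\hat\alpha_nS\hat t_n.\end{cases}\tag{1.2}$$
The hybrid step then defines $x_{n+1}$ as the projection of $x_0$ onto the intersection of $C$ with two half-spaces.

On the other hand, unmodified methods of this kind are known to converge strongly under symmetry assumptions, such as linearity, oddness or evenness [3, 10, 13], and under compactness or regularity assumptions. See [9] for projection methods and [4] for a recent result on affinely constrained quadratic minimization. Rates for polynomial constraints are known in finite dimensions [8]. These results do not settle even the case of an affine monotone mapping and one linear inequality, since the inequality destroys the symmetry.

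In this paper we settle the question for polynomial data of any degree. A mapping or function is *polynomial* if it is a finite sum of terms $x\mapsto B(x,\dots,x)$, with $B$ continuous and multilinear, constants included. A *polynomial convex set* is a nonempty set
$$C=\{x:g_1(x)\le0,\dots,g_m(x)\le0\}$$
with convex polynomials $g_i$. Closed affine subspaces qualify, because their squared distance functions are quadratic.

A mapping $A$ satisfies *condition* (S) [11] if $u_n\rightharpoonup u$ and $\langle Au_n-Au,u_n-u\rangle\to0$ imply $u_n\to u$. A bounded monotone linear operator $T$, with skew part $K=(T-T^*)/2$, is *angle-bounded* [1] on a subspace $V$ if, for some $\gamma\ge0$,
$$|\langle Ky,z\rangle|\le\gamma\langle Ty,y\rangle^{1/2}\langle Tz,z\rangle^{1/2},\quad\forall y,z\in V.\tag{1.3}$$
We call $T$ *essentially angle-bounded* if this holds on a closed subspace of finite codimension.

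Our main result, Theorem 3.3, concerns a monotone polynomial mapping $A:H\to H$ and either method (1.1), with the step sizes specified in Section 2. Strong convergence holds for all solvable problems $\mathrm{VI}(C,A+\nabla f)$, with $C$ a polynomial convex set and $f$ a convex polynomial, exactly when
$$A\text{ satisfies (S)},\quad\text{or}\quad A'(p)\text{ is essentially angle-bounded for every }p\in H.$$
No constraint qualification or error bound is assumed.

## 2. PRELIMINARIES

We denote the normal cone of $C$ by $N_C$, and refer to [5] for standard convex analysis. Whenever (1.1) is used, $F$ is continuous and monotone on $C$, $\mathrm{VI}(C,F)\ne\emptyset$, and $\{\lambda_n\}\subset[a,b]$ with $0<a\le b<\infty$. For the extragradient method we also require $bL<1$, where, for some solution $p_0$, the number $L$ is a Lipschitz constant of $F$ on
$$\{x\in C:\|x-p_0\|\le2\|x_0-p_0\|\}.$$
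For the proximal point method we put $L=0$ and let $p_0$ be any solution.

The first lemma collects standard estimates.

**Lemma 2.1.** *For either method, put*
$$v_n=\frac{x_n-x_{n+1}}{\lambda_n},\quad\nu_n=v_n-Fy_n\in N_C(x_{n+1}),\quad\delta_n=\|x_n-y_n\|^2+\|y_n-x_{n+1}\|^2.$$
*Then $\|y_n-p_0\|\le2\|x_0-p_0\|$ and $0\le\langle\nu_n,x_{n+1}-y_n\rangle\le L\delta_n$. For every solution $p$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\lambda_n\langle Fy_n,y_n-p\rangle-(1-bL)\delta_n,\tag{2.1}$$
*where $\langle Fy_n,y_n-p\rangle\ge0$. Moreover, $\{x_n\}$ converges weakly to a solution.*

*Proof.* Suppose that $\|x_n-p_0\|\le\|x_0-p_0\|$. For the extragradient method, $\|y_n-p_0\|\le(1+bL)\|x_n-p_0\|$. Since $x_n-y_n-\lambda_nFx_n\in N_C(y_n)$,
$$\lambda_n\langle\nu_n,x_{n+1}-y_n\rangle\le-\|x_{n+1}-y_n\|^2+\lambda_nL\|x_n-y_n\|\|x_{n+1}-y_n\|.$$
For the proximal point method this inequality is trivial. Combining it with $\langle\nu_n,x_{n+1}-p\rangle\ge0$ and
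$$\|x_{n+1}-p\|^2-\|x_n-p\|^2=\|x_{n+1}-y_n\|^2-\|x_n-y_n\|^2-2\lambda_n\langle v_n,y_n-p\rangle$$
gives (2.1). The estimates follow by induction, and $\sum\delta_n<\infty$. For $u\in C$,
$$\langle Fu,y_n-u\rangle\le\langle v_n,y_n-u\rangle+\langle\nu_n,x_{n+1}-y_n\rangle\to0.$$
By Minty's lemma every weak cluster point is a solution. Opial's lemma completes the proof. ∎

For a monotone polynomial mapping $F:H\to H$ we use the notation
$$K=\tfrac12(F'(0)-F'(0)^*),\qquad Rx=Fx-F0-Kx,\qquad D(x)=\langle Rx,x\rangle\ge0.\tag{2.2}$$
The next lemma shows that $D$ controls all of $R$.

**Lemma 2.2.** *There are constants $c$ and $c_\varepsilon$ $(\varepsilon>0)$ such that the following hold.*

(i) *$D(sy+tz)\le c(s^2+t^2)(D(y)+D(z))$ for $y,z\in H$ and $|s|,|t|\le1$. In particular, $\langle F'(0)y,y\rangle\le cD(y)$.*

(ii) *$|\langle Ry,z\rangle|+|\langle Rz,y\rangle|\le\varepsilon D(y)+c_\varepsilon D(z)$ for $y,z\in H$.*

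(iii) *$\|Ry\|^2=O(D(y))$ on bounded sets.*

(iv) *If $\{u_n\}$ is bounded and $D(u_n)\to0$, then $\langle F(p+u_n)-Fp,u_n\rangle\to0$ for every $p\in H$.*

(v) *If $F=\nabla g$ and $h(x)=g(x)-g(0)-\langle\nabla g(0),x\rangle$, then $D\le ch$ and $D\le c(D-h)$.*

*Proof.* Let $\mathcal P$ be the set of monotone polynomial maps $P=(P_1,P_2):\mathbf R^2\to\mathbf R^2$ of degree at most $\deg F$, with $P(0)=0$ and $P'(0)$ symmetric. It is a closed cone in a finite-dimensional space. We first show that
$$P\in\mathcal P,\quad P_1(1,0)=0\quad\Longrightarrow\quad P_1\equiv0.\tag{2.3}$$
The nondecreasing polynomial $P_1(\cdot,0)$ vanishes on $[0,1]$, hence everywhere. So monotonicity gives, for all $s,\sigma,\tau$,
$$(\sigma-s)P_1(\sigma,\tau)+\tau\big(P_2(\sigma,\tau)-P_2(s,0)\big)\ge0.$$
Taking $\tau=\pm1$ shows that $P_2(s,0)$ grows at most linearly, so $P_2(s,0)=\gamma s$ for some $\gamma$. The left side is now a nonnegative affine function of $s$, whence $P_1(\sigma,\tau)=-\gamma\tau$. Symmetry of $P'(0)$ forces $\gamma=0$. This proves (2.3).

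Likewise, $P_2(0,1)=0$ implies $P_2\equiv0$. Thus $\beta(P)=P_1(1,0)+P_2(0,1)$ is positive on $\mathcal P\setminus\{0\}$, and $\{P\in\mathcal P:\beta(P)=1\}$ is compact. Hence all coefficients of $P$ are $O(\beta(P))$. Apply this to
$$P(s,t)=\big(\langle R(sy+tz),y\rangle,\langle R(sy+tz),z\rangle\big),\qquad\beta(P)=D(y)+D(z).\tag{2.4}$$
We obtain (i), and also
$$|\langle Ry,z\rangle|\le c(D(y)+D(z)).\tag{2.5}$$

On the compact set above, $|P_2(1,0)|-\varepsilon P_1(1,0)$ is negative wherever $P_2(0,1)=0$. It is therefore at most a constant times $P_2(0,1)$. This bounds the first term in (ii). For the second, (2.5) and (i) give
$$t|\langle Rz,y\rangle|\le cD(z)+c^2t^2D(y),\qquad0<t\le1,$$
and we take $t$ small.

For (iii), take $z$ of norm $t$ in (2.5). For bounded $t$ this gives $t\|Ry\|\le cD(y)+O(t^2)$. Now let $t\downarrow D(y)^{1/2}$.

For (iv), define $P^n$ by (2.4) with $(y,z)=(u_n,p)$. This sequence is bounded in $\mathcal P$, and (2.3), applied to its cluster points, gives $P_1^n\to0$. The quantity in (iv) equals $P^n_1(1,1)-P^n_1(0,1)$.

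For (v), put $\phi(t)=h(tx)$. Then $D(x)$, $h(x)$ and $D(x)-h(x)$ are the integrals of $|\phi''|$ over $[0,1]$ with weights $1$, $1-t$ and $t$. These integrals define equivalent norms on polynomials of bounded degree. ∎

**Lemma 2.3.** *If $T$ is essentially angle-bounded, then its skew part is a sum $K_0+K_1$ of bounded skew-adjoint operators, where $K_0$ has finite rank and (1.3) holds on all of $H$ with $K_1$ in place of $K$.*

*Proof.* Let $Q=(T+T^*)/2$. By (1.3), the formula $\langle JQ^{1/2}y,Q^{1/2}z\rangle=\langle Ky,z\rangle$, for $y,z\in V$, defines a skew-adjoint operator $J$ of norm at most $\gamma$ on the closure of $Q^{1/2}V$. Extend it by zero and put $K_1=Q^{1/2}JQ^{1/2}$. Then $K_0=K-K_1$ maps $V$ into $V^\perp$, so it has finite rank. ∎

The following lemma takes the place of compactness. Its hypothesis is an approximate nonnegative factorization of a slack matrix, in the spirit of Yannakakis [23]. The induction on colors follows the pattern of Brown's lemma [12].

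**Lemma 2.4.** *For each integer $m\ge0$ there is a constant $\Gamma_m$ with the following property. Let $X_0,\dots,X_N\in H$, $\xi_j,\eta_j\in\mathbf R^m_+$ and $\varepsilon_j\ge\|X_j-X_{j-1}\|^2$. Suppose that, for $1\le j\le l\le N$,*
$$\langle\xi_j,\eta_l\rangle-\varepsilon_j\le\|X_{j-1}-X_l\|^2-\|X_j-X_l\|^2\le3\langle\xi_j,\eta_l\rangle+\varepsilon_j.\tag{2.6}$$
*Then $\|X_N-X_0\|^2\le\Gamma_m\sum_{j=1}^N\varepsilon_j$.*

*Proof.* For $m=0$, sum (2.6) with $l=N$ and take $\Gamma_0=1$.

Let $m\ge1$, $d=\|X_N-X_0\|$ and $\mathcal E=\sum\varepsilon_j$. We may assume $d^2>10^4\mathcal E$, so that every step is shorter than $d/100$. Let $j_0$ be the first index with $\|X_{j_0}-X_0\|\ge d/2$. Let $j_1$ be the first later index with $\|X_{j_1}-X_{j_0}\|\ge d/10$. Then $\|X_{j_0}-X_0\|\le0.51d$, and $\|X_l-X_{j_0}\|\le0.11d$ for $j_0\le l\le j_1$. For these $l$,
$$0.14d^2\le\|X_0-X_l\|^2-\|X_{j_0}-X_l\|^2\le0.38d^2.$$
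Summing (2.6) over $j\le j_0$ and putting $\Xi=\sum_{j\le j_0}\xi_j$, we get
$$0.04d^2\le\langle\Xi,\eta_l\rangle\le0.4d^2.$$
Give each such $l$ a color $i\in\{1,\dots,m\}$ for which $\Xi_i\eta_{l,i}\ge0.04d^2/m$. If $l$ and $l'$ both have color $i$, then $\eta_{l,i}\le10m\,\eta_{l',i}$.

Let $l_0<\dots<l_q$ all have color $i$. Let $\xi'_t,\varepsilon'_t$ be the sums of $\xi_j,\varepsilon_j$ over $l_{t-1}<j\le l_t$, and put $\Delta_t=\|X_{l_t}-X_{l_{t-1}}\|^2$. By summation, (2.6) holds for this subsequence with data $\xi'_t,\eta_{l_t},\varepsilon'_t$. Its diagonal case gives $\xi'_{t,i}\eta_{l_t,i}\le\Delta_t+\varepsilon'_t$. Hence
$$\xi'_{t,i}\eta_{l_u,i}\le10m(\Delta_t+\varepsilon'_t),\qquad u\ge t.$$
We may therefore delete the $i$th coordinate if we replace $\varepsilon'_t$ by $31m(\Delta_t+\varepsilon'_t)$. The induction hypothesis yields
$$\|X_{l_q}-X_{l_0}\|^2\le B\sum_t(\Delta_t+\varepsilon'_t),\qquad B=31m\Gamma_{m-1}.\tag{2.7}$$

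Now let $j_0\le k\le k'\le j_1$, and suppose that at most $r$ colors occur strictly between $k$ and $k'$. We claim that
$$\|X_{k'}-X_k\|^2\le(6B)^r\sum_{k<j\le k'}\varepsilon_j.$$
This is clear if no index lies between them. Otherwise, let $l_0<\dots<l_q$ be all the occurrences there of one color. They cut $[k,k']$ into intervals with at most $r-1$ interior colors. Apply the claim for $r-1$ to these intervals, use (2.7), and split $X_{k'}-X_k$ into three terms at $l_0$ and $l_q$. The resulting constant is at most $3\cdot2B(6B)^{r-1}$, as claimed.

Taking $(k,k',r)=(j_0,j_1,m)$ gives $d^2\le100(6B)^m\mathcal E$. So $\Gamma_m=100(6B)^m\ge10^4$ works. ∎

**Proposition 2.1.** *Let $x:[0,\infty)\to H$ be continuous and piecewise affine, with finitely many nodes in each bounded interval, and let $x(t)\rightharpoonup0$. Let $e(t)\ge0$ and $\xi(t),\eta(t)\in\mathbf R^m_+$ be constant between nodes, with $\int_0^\infty e<\infty$. Put*
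$$s(t,\tau)=\langle x'(t),x(\tau)\rangle,\qquad\sigma(t,\tau)=\langle\xi(t),\eta(\tau)\rangle.$$
*Suppose that, away from the nodes, $\|x'(t)\|^2\le e(t)$, $|s(t,t)|\le e(t)$ and*
$$\sigma(t,\tau)-e(t)-e(\tau)\le s(t,\tau)+s(\tau,t)\le3\sigma(t,\tau)+e(t)+e(\tau).\tag{2.8}$$
*Suppose also that either $m=0$ or*
$$|s(t,\tau)-s(\tau,t)|\le8\sigma(t,\tau)+e(t)+e(\tau).\tag{2.9}$$
*Then $x(t)\to0$.*

*Proof.* For $m=0$ we adapt the classical argument for odd mappings [3]. By (2.8), for $t\ge T$ and $h\ge0$,
$$\langle x(t),x(t+h)\rangle\le\langle x(T),x(T+h)\rangle+2\int_T^\infty e.$$
For fixed $h$ we have $x(t+h)-x(t)\to0$, and $x$ is bounded. Letting $t$, then $h$, then $T$ tend to infinity gives $x(t)\to0$.

Now assume (2.9). Together with (2.8), it gives
$$\frac d{dr}\langle x(t+9r),x(t+7r)\rangle\ge-9\big(e(t+9r)+e(t+7r)\big).$$
Since $|(\|x\|^2)'|\le2e$, integration yields
$$\|x(t+9r)-x(t+7r)\|^2\le9\int_t^{t+9r}e.$$
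Let $I_k=[2^k,2^{k+1}]$. Two points of $I_k$ at distance at most $2^k/7$ can be written as $t+7r$ and $t+9r$ with $t\ge2^{k-1}$. Consequently the numbers
$$d_k=(\operatorname{diam}x(I_k))^2+\int_{I_k}e$$
are summable. So are the numbers $\varepsilon_j=\sum_{k\ge j-1}2^{(j-k)/2}d_k$.

Let $X_k$ be the mean of $x$ over $I_k$. Then $X_j-X_{j-1}=\int\varphi_jx'$, where $\varphi_j$ is the tent function on $I_{j-1}\cup I_j$ with $\varphi_j(2^j)=1$. Note that $\int\varphi_j\le2^j$.

For $1\le j\le l$, integrate (2.8) against $\varphi_j(t)\,dt$ and average over $\tau\in I_l$. The terms containing $e$ contribute $O(\varepsilon_j)$. The middle expression becomes $\langle X_j-X_{j-1},X_l\rangle+\rho_{jl}$, where
$$\rho_{jl}=2^{-l}\int\varphi_j(t)\langle x(2^{l+1})-x(2^l),x(t)\rangle\,dt.$$
If $x(t)$ is replaced by the midpoint of $x(2^l)$ and $x(2^{l+1})$, this inner product has modulus at most $d_l$. Therefore
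$$|\rho_{jl}|\le2^{j-l}\Big(d_l+\sum_{k=j-1}^l\sqrt{d_ld_k}\Big)\le2^{j-l}(l-j+3)\sum_{k=j-1}^ld_k=O(\varepsilon_j),$$
uniformly in $l$.

Also, $\|X_k\|^2$ differs from the mean of $\|x\|^2$ over $I_k$ by at most $d_k$. Hence both $\|X_j\|^2-\|X_{j-1}\|^2$ and $\|X_j-X_{j-1}\|^2$ are $O(\varepsilon_j)$. Thus (2.6) holds with
$$\xi_j=2\int\varphi_j\xi,\qquad\eta_l=2^{-l}\int_{I_l}\eta,$$
and a fixed multiple of $\varepsilon_j$. Lemma 2.4, applied to finite segments, shows that $\{X_k\}$ is a Cauchy sequence. Since $d_k\to0$, the curve $x$ converges strongly, and its limit is $0$. ∎

Finally, we recall Hoffman's bound [16]. If a finite system of linear equations and inequalities in a Euclidean space is solvable, then the distance from any point to its solution set is at most a constant times the largest violation at that point.

## 3. STRONG CONVERGENCE THEOREMS

We first treat a general scheme. The main result needs only the case $N=1$, $G=H$. The extra generality is used in Section 4.

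**Theorem 3.1.** *Let $H$ be a closed subspace of a real Hilbert space $G$, and let $p\in H$. For $r=1,\dots,N$, let $F_r:G\to G$ be a monotone polynomial mapping, let $C_r\subset G$ be a polynomial convex set, and let $p_r\in\mathrm{VI}(C_r,F_r)$ satisfy $P_Hp_r=p$. Let $\{x_n\}\subset H$ satisfy*
$$x_{n+1}=x_n-\lambda_n\sum_{r=1}^Nv_n^r,\qquad v_n^r=F_ry_n^r+\nu_n^r\in H,\qquad\nu_n^r\in N_{C_r}(z_n^r),$$
*where $\{y_n^r\}$ and $\{z_n^r\}$ are bounded sequences in $C_r$. Assume that:*

(i) *$\{\lambda_n\}\subset[a,b]\subset(0,\infty)$ and $x_n\rightharpoonup p$;*

(ii) *$\sum_n\big(\|v_n^r\|^2+\|x_n-P_Hy_n^r\|^2+\langle\nu_n^r,z_n^r-y_n^r\rangle\big)<\infty$ for every $r$;*

(iii) *either all $F_r'(p_r)$ are essentially angle-bounded, or all $C_r$ are affine subspaces.*

*Then $x_n\to p$.*

*Proof.* Let $e_n$ be the sum over $r$ of the three terms in (ii) and the two terms
$$\langle F_ry_n^r,y_n^r-p_r\rangle,\qquad\langle\nu_n^r,z_n^r-p_r\rangle.\tag{3.1}$$
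All five are nonnegative. Constants in $O(\cdot)$ will not depend on the iteration indices. The proof has four steps.

**Step 1.** We claim that $\sum e_n<\infty$.

We have
$$\|x_n-p\|^2-\|x_{n+1}-p\|^2=2\lambda_n\sum_r\langle v_n^r,x_n-p\rangle-\|x_{n+1}-x_n\|^2.$$
By (ii), $\langle v_n^r,x_n-p\rangle$ differs from $\langle v_n^r,y_n^r-p_r\rangle$, and hence from the sum of the terms (3.1), by an absolutely summable sequence. Telescoping proves the claim. We also see that $\langle v_n^r,x_n-p\rangle=O(e_n)$.

In Steps 2 and 3 we fix $r$, omit it from the notation, and translate $p_r$ to $0$. We use (2.2), and put $s_{jl}=-\langle v_j,y_l\rangle$.

**Step 2.** We claim that there are $m\ge0$, vectors $\mu_n\in\mathbf R^m_+$ and affine functions $\ell_1,\dots,\ell_m$, nonnegative on $C$, such that $\pi_{jl}=\sum_i\mu_{j,i}\ell_i(y_l)$ satisfies
$$|s_{jl}+\langle Ky_j,y_l\rangle-\pi_{jl}|\le\tfrac12\pi_{jl}+O(e_j+e_l).\tag{3.2}$$
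If $C$ is affine, we can take $m=0$.

Let $E$ be the closed span of $C$. We work in $E$, replacing $F,\nu_n,v_n$ by their projections onto $E$. This preserves $s_{jl}$, $\langle Ky_j,y_l\rangle$, essential angle-boundedness, and all bounds by $e_n$.

If $C$ is affine, then $C=E$ and no constraint is needed. In general, a constraint polynomial that vanishes on $C$ vanishes on $E$, and we discard it. Each remaining constraint $g_1,\dots,g_m$ is negative somewhere on $C$. By averaging, all of them are negative at one point $\hat x\in C$. The Lagrange multiplier rule under Slater's condition gives
$$\nu_n=\sum_i\mu_{n,i}\nabla g_i(z_n),\qquad\mu_{n,i}\ge0,\qquad\mu_{n,i}g_i(z_n)=0.$$
The multipliers are bounded, because $-\sum_i\mu_{n,i}g_i(\hat x)\le\langle\nu_n,z_n-\hat x\rangle$.

Put
$$a_i=\nabla g_i(0),\quad\ell_i(x)=-g_i(0)-\langle a_i,x\rangle,\quad h_i=g_i+\ell_i,\quad D_i(x)=\langle\nabla h_i(x),x\rangle.$$
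Then $0\le h_i\le\ell_i$ on $C$, and
$$\langle\nu_n,z_n\rangle=\sum_i\mu_{n,i}\big(\ell_i(0)+D_i(z_n)-h_i(z_n)\big).$$
By Lemma 2.2(v),
$$\sum_i\mu_{n,i}\big(\ell_i(0)+D_i(z_n)\big)=O(e_n).\tag{3.3}$$
Next,
$$-\langle\nu_j,y_l\rangle=\pi_{jl}-\sum_i\mu_{j,i}\big(\ell_i(0)+\langle\nabla h_i(z_j),y_l\rangle\big).$$
Lemma 2.2(ii) and (v) give $|\langle\nabla h_i(z_j),y_l\rangle|\le\frac12h_i(y_l)+O(D_i(z_j))$. Hence
$$|\langle\nu_j,y_l\rangle+\pi_{jl}|\le\tfrac12\pi_{jl}+O(e_j).\tag{3.4}$$
Since $|\langle\nu_n,y_n\rangle|\le e_n$, it follows that $\pi_{nn}=O(e_n)$.

Finally, $\langle Fy_n,y_n\rangle=\langle F0,y_n\rangle+D(y_n)$, and both terms lie in $[0,e_n]$. By (2.5),
$$\langle Fy_j,y_l\rangle=\langle Ky_j,y_l\rangle+O(e_j+e_l).$$
Together with (3.4), this proves (3.2).

**Step 3.** We claim that, if $F'(0)$ is essentially angle-bounded, then for all large $j,l$,
$$|\langle Ky_j,y_l\rangle|\le\pi_{jl}+\pi_{lj}+O(e_j+e_l).\tag{3.5}$$

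Write $K=K_0+K_1$ as in Lemma 2.3. By Lemma 2.2(i),
$$\langle K_1y_j,y_l\rangle=O(e_j+e_l),\qquad\|K_1y_n\|=O(\sqrt{e_n}).$$
So it suffices to treat $K_0$. Let $W$ be the finite-dimensional space spanned by $F0$, the $a_i$ and the range of $K_0$. Put $w_n=P_Wy_n$. Then $K_0y_n=K_0w_n$ and $\ell_i(y_n)=\ell_i(w_n)$. By Lemma 2.2(iii), (3.3) and the boundedness of the multipliers,
$$F0+K_0w_n+\sum_i\mu_{n,i}a_i=v_n-K_1y_n-Ry_n-\sum_i\mu_{n,i}\nabla h_i(z_n)=O(\sqrt{e_n}).$$
Moreover, $\min\{\mu_{n,i},\ell_i(w_n)\}\le\sqrt{\pi_{nn}}=O(\sqrt{e_n})$.

Consider the set $\mathcal Z$ of pairs $(w,\mu)\in W\times\mathbf R^m$ with
$$F0+K_0w+\sum_i\mu_ia_i=0,\qquad\mu_i\ge0,\quad\ell_i(w)\ge0,\quad\mu_i\ell_i(w)=0.$$
We argue as in Robinson [20]. The set $\mathcal Z$ is the union of the solution sets of $2^m$ linear systems, obtained by choosing which factor of each product vanishes. The pair $(w_n,\mu_n)$ violates one of these systems by at most $O(\sqrt{e_n})$. A system that is selected for infinitely many $n$ is solvable, since the pairs are bounded and $e_n\to0$. Hoffman's bound therefore provides, for large $n$, a pair $(\bar w_n,\bar\mu_n)\in\mathcal Z$ within $O(\sqrt{e_n})$ of $(w_n,\mu_n)$.

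For $(\bar w,\bar\mu)\in\mathcal Z$ and $w\in W$,
$$\langle F0+K_0\bar w,w-\bar w\rangle=\sum_i\bar\mu_i\ell_i(w).$$
Taking $w=0$ gives $\langle F0,\bar w\rangle\le0$. Since $0\in\mathrm{VI}(C,F)$, the multiplier rule provides a pair $(0,\mu^*)\in\mathcal Z$. The same identity for this pair gives $\langle F0,\bar w\rangle\ge0$. Hence $\langle F0,\bar w\rangle=0$, and
$$\langle K_0\bar w,w\rangle=\sum_i\bar\mu_i\ell_i(w)-\langle F0,w\rangle.\tag{3.6}$$
In particular, $\langle K_0\bar w_j,\bar w_l\rangle=\sum_i\bar\mu_{j,i}\ell_i(\bar w_l)\ge0$. Exchanging $j$ and $l$ shows that this number is zero.

Thus $\bar\mu_{j,i}>0$ implies $\ell_i(\bar w_l)=0$, and so $\ell_i(w_l)=O(\sqrt{e_l})$. Consequently
$$0\le\sum_i\bar\mu_{j,i}\ell_i(w_l)\le\pi_{jl}+O(\sqrt{e_je_l}).$$
By (3.6), $|\langle K_0\bar w_j,w_l\rangle|\le\pi_{jl}+O(e_j+e_l)$. Now (3.5) follows from
$$\langle K_0w_j,w_l\rangle=\langle K_0\bar w_j,w_l\rangle-\langle K_0\bar w_l,w_j\rangle+\langle K_0(w_j-\bar w_j),w_l-\bar w_l\rangle.$$

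**Step 4.** We claim that $x_n\to p$.

Discard finitely many terms. Let $x(t)$ move affinely from $x_n-p$ to $x_{n+1}-p$ during consecutive time intervals of length $\lambda_n$. For $t$ and $\tau$ in the $j$th and $l$th intervals,
$$\langle x'(t),x(\tau)\rangle=\sum_rs^r_{jl}+O(e_j+e_l).$$
Put $\sigma(t,\tau)=\frac12\sum_r(\pi^r_{jl}+\pi^r_{lj})$. This is the inner product of a nonnegative vector depending on $t$ and one depending on $\tau$, both of fixed dimension. On the $n$th interval let $e(t)$ be a sufficiently large fixed multiple of $e_n$.

When (3.2) is added to its transpose, the skew terms cancel, and we obtain (2.8). If all $C_r$ are affine, the dimension is zero. Otherwise (3.2) and (3.5) give (2.9). Step 1 supplies the remaining hypotheses of Proposition 2.1, which completes the proof. ∎

We turn to the converse. As in [2, 17], the iterates will travel through a sequence of orthogonal directions with little loss of norm. Here the skew part of the given mapping drives the motion, and a single linear inequality redirects it infinitely often.

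**Theorem 3.2.** *Let $A:H\to H$ be a monotone polynomial mapping that does not satisfy* (S), *and suppose that $A'(p)$ is not essentially angle-bounded. Put $F=A-Ap$. Then there are a closed subspace $E$ and $\zeta\in E\setminus\{0\}$ such that*
$$C=\{x\in p+E:\langle\zeta,x-p\rangle\ge0\}$$
*has the following property. Fix either method (1.1) and $0<a\le b$. For the extragradient method assume $bL<1$, where $L$ is a Lipschitz constant of $A$ on the closed ball of radius $2$ about $p$. Then there is $x_0\in C$ with $\|x_0-p\|=1$ such that, for every $\{\lambda_n\}\subset[a,b]$, the sequence $\{x_n\}$ converges weakly but not strongly.*

*Proof.* Translate $p$ to $0$. In the notation (2.2) we have $F=K+R$, and $0$ will be a solution.

**Step 1.** We claim that, for every $\delta>0$, each closed subspace $V$ of finite codimension contains orthonormal vectors $Y,Z$ with
$$0<\omega:=\langle KY,Z\rangle\le\delta,\qquad D(Y)+D(Z)\le\delta\omega.\tag{3.7}$$

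Apply Lemma 2.2(iv) with the origin at a point where (S) fails. We obtain $u_n\rightharpoonup0$ with $\inf\|u_n\|>0$ and $D(u_n)\to0$. Projecting and normalizing, we see from Lemma 2.2(i) that every closed subspace of finite codimension contains unit vectors with arbitrarily small $D$.

Let $\delta'>0$ and $q(x)=\langle F'(0)x,x\rangle$. Since (1.3) fails on $V$, there are $y,z\in V$ with $2\sqrt{q(y)q(z)}<\delta'\langle Ky,z\rangle$. Replacing them by $\tau y,z/\tau$ for a suitable $\tau>0$, we get $q(y)+q(z)<\delta'\langle Ky,z\rangle$. Since $D(tx)=t^2q(x)+O(t^3)$, shrinking both vectors gives
$$\|y\|,\|z\|\le\tfrac12,\qquad0<\omega=\langle Ky,z\rangle\le\delta,\qquad D(y)+D(z)\le\delta'\omega.$$
Choose unit vectors $g,g'\in V$, both orthogonal to $y,z,Ky,Kz$, with $g'\perp g,Kg$ and $D(g),D(g')\le\delta'\omega$. Let $(m_{ij})$ be the positive square root of the identity matrix minus the Gram matrix of $y,z$. Then
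$$Y=y+m_{11}g+m_{12}g',\qquad Z=z+m_{21}g+m_{22}g'$$
are orthonormal, and $\langle KY,Z\rangle=\omega$. For small $\delta'$, Lemma 2.2(i) gives (3.7).

**Step 2.** We construct $C$.

Put $\theta_k=2^{-k}$, $\zeta_1=1$ and $\zeta_{k+1}=\theta_k\zeta_k$. Inductively, define
$$W_k=\sum_{j<k}\frac{\zeta_j}{\zeta_k\omega_j}Y_j.$$
By Step 1, choose orthonormal $Y_k,Z_k$, orthogonal to $Y_j,Z_j,KY_j,KZ_j$ for all $j<k$, such that $\omega_k=\langle KY_k,Z_k\rangle>0$ and
$$\omega_k(1+\|W_k\|^2)\le\theta_k^2,\qquad D(Y_k)+D(Z_k)\le\theta_k^2\omega_k,\qquad\omega_k\le\theta_{k-1}^2\omega_{k-1}\ \ (k\ge2).\tag{3.8}$$
Let $E$ be the closed span of all $Y_k,Z_k$, and let $\zeta=\sum\zeta_kZ_k$. With $K_E=P_EK$ we have
$$K_EY_k=\omega_kZ_k,\qquad K_EZ_k=-\omega_kY_k,\qquad K_EW_k=\sum_{j<k}\frac{\zeta_j}{\zeta_k}Z_j.$$

**Step 3.** We construct a comparison path $u$ in $C$.

Its $k$th stage consists of two arcs, and on each arc $\tau$ runs from $0$ to $\pi/2$. The first arc is
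$$u=\cos\tau\,Z_k+\sin\tau\,Y_k,\qquad d\tau/dt=\omega_k.$$
Here $\langle\zeta,u\rangle\ge0$ and $u'+K_Eu=0$. The second arc is
$$u=\cos\tau\,(Y_k+\omega_kW_k)+\sin\tau\,(Z_{k+1}-\theta_kZ_k),\qquad d\tau/dt=\theta_k\omega_k.$$
Here $\langle\zeta,u\rangle=0$, and direct computation gives
$$u'+K_Eu=\frac{\omega_k\cos\tau}{\zeta_k}\,\zeta+\rho,$$
where
$$\rho=-\omega_k\cos\tau\Big(\theta_k^2Z_k+\sum_{j\ge k+2}\frac{\zeta_j}{\zeta_k}Z_j\Big)-\sin\tau\,\big(\omega_{k+1}Y_{k+1}+\theta_k\omega_k^2W_k\big).$$
By (3.8), $\|\rho\|\le4\theta_k^2\omega_k$. Put $\rho=0$ on the first arc. On both arcs,
$$\langle y,u'+K_Eu\rangle\ge-\|y\|\|\rho\|,\quad\forall y\in C.\tag{3.9}$$

The path jumps by at most $\theta_k$ after each arc. The stage lasts at most $\pi/(\theta_k\omega_k)$. By Lemma 2.2(i), (3.8) and the bound $D(x)=O(\|x\|^2)$ on the unit ball, $D(u)=O(\theta_k^2\omega_k)$ during this stage. Therefore
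$$\int_{\text{stage }k}\big(\|\rho\|+\|u'\|^2+D(u)\big)\,dt=O(\theta_k).\tag{3.10}$$

**Step 4.** We claim that $x_0=Z_{k_0}$ has the required property when $k_0$ is large.

Start $u$ at time $0$ with stage $k_0$, and let $T_k$ be the time at which stage $k$ begins. Interpolate $\{x_n\}$ affinely on consecutive intervals of length $\lambda_n$. On the $n$th interval put $y(t)=y_n$ and $\nu(t)=\nu_n$. Then $x'=-Ky-Ry-\nu$. Lemma 2.1 gives
$$\|x\|\le1,\qquad\|y\|\le2,\qquad\int_0^\infty D(y)\,dt\le\tfrac12,\qquad\int_0^\infty\|x-y\|^2dt=O(1),$$
uniformly in $k_0$ and $\{\lambda_n\}$.

Since $C$ is a convex cone, $\langle\nu,u\rangle\le0$. By (3.9) and Lemma 2.2(ii),
$$\begin{aligned}\frac d{dt}\langle x,u\rangle&\ge\langle y,u'+K_Eu\rangle+\langle x-y,u'\rangle-\langle Ry,u\rangle\\&\ge-2\|\rho\|-\|x-y\|\|u'\|-\tfrac12D(y)-c_{1/2}D(u).\end{aligned}$$
Integrate, include the jumps of $u$, and apply (3.10) and the Cauchy-Schwarz inequality. We obtain
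$$\langle x(T_k),Z_k\rangle\ge\tfrac34-O(2^{-k_0/2}),\quad\forall k\ge k_0.$$
For large $k_0$ the right side exceeds $1/2$. Since $T_k\to\infty$ and $Z_k\rightharpoonup0$, the sequence $\{x_n\}$ cannot converge strongly. It converges weakly by Lemma 2.1. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $A:H\to H$ be a monotone polynomial mapping. Fix either the extragradient method or the proximal point method, with step sizes as in Section 2. The following are equivalent.*

(i) *For every polynomial convex set $C$ and every convex polynomial $f$ with $\mathrm{VI}(C,A+\nabla f)\ne\emptyset$, all sequences (1.1) with $F=A+\nabla f$ converge strongly.*

(ii) *The same holds whenever $f$ is linear and $C$ is the intersection of a closed affine subspace with one closed half-space.*

(iii) *$A$ satisfies* (S), *or $A'(p)$ is essentially angle-bounded for every $p\in H$.*

*Proof.* Clearly (i) implies (ii). By Theorem 3.2, (ii) implies (iii).

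Assume (iii), and let $p$ be the weak limit given by Lemma 2.1. By (2.1),
$$0\le\langle Ay_n-Ap,y_n-p\rangle\le\langle Fy_n,y_n-p\rangle\to0.$$
If $A$ satisfies (S), then $y_n\to p$, and hence $x_n\to p$.

Otherwise $A'(p)$ is essentially angle-bounded. So is $F'(p)$, which has the same skew part and a quadratic form at least as large. By Lemma 2.1, Theorem 3.1 applies with $N=1$, $G=H$ and $z_n=x_{n+1}$. ∎

**Remark 3.1.** Our results compare with earlier work as follows.

(i) The theorems of [14, 19] allow nonpolynomial data and select the solution nearest to $x_0$, but they modify the iteration. We leave the iteration unchanged and do not identify its limit.

(ii) The positive part of Theorem 3.3 needs none of the symmetry used in [3, 10, 13].

(iii) The examples in [6, 15, 17, 22] are particular constructions. Theorem 3.2 produces a counterexample from every monotone polynomial mapping that violates condition (iii) of Theorem 3.3.

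## 4. APPLICATIONS

Without inequality constraints, no angle condition is needed.

**Theorem 4.1.** *Let $F:H\to H$ be any monotone polynomial mapping, and let $C$ be a closed affine subspace with $\mathrm{VI}(C,F)\ne\emptyset$. Then both methods (1.1), with step sizes as in Section 2, converge strongly.*

*Proof.* Apply Lemma 2.1 and the second alternative in Theorem 3.1(iii). ∎

For affine mappings the characterization reduces to one condition.

**Theorem 4.2.** *Let $Ax=Tx+w$, where $T$ is bounded, linear and monotone. Then the statements of Theorem 3.3 hold if and only if $T$ is essentially angle-bounded. If $T+T^*$ has finite rank, they hold if and only if $T$ has finite rank.*

*Proof.* Suppose that $A$ satisfies (S). Then $\langle Tx,x\rangle\ge\delta\|x\|^2$ on some closed subspace of finite codimension, for some $\delta>0$. Indeed, otherwise we could choose an orthonormal sequence with $\langle Tu_n,u_n\rangle\to0$. The operator $T$ is angle-bounded on that subspace, which proves the first assertion.

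If $T+T^*$ has finite rank and $T$ is essentially angle-bounded, then both operators in the proof of Lemma 2.3 have finite rank, and so does $T$. Conversely, an operator of finite rank is angle-bounded on its kernel. ∎

Thus counterexamples arise from every skew-adjoint operator of infinite rank. They also arise from the Volterra operator $Tx(t)=\int_0^tx(s)\,ds$ on $L^2(0,1)$, for which $\langle Tx,x\rangle=\frac12(\int_0^1x)^2$.

Next we consider Korpelevich's saddle point approach to constrained convex minimization.

**Theorem 4.3.** *Let $f,g_1,\dots,g_m$ be convex polynomials on $H$, and write $g=(g_1,\dots,g_m)$. Suppose that the Lagrangian $f(x)+\sum u_ig_i(x)$ has a saddle point in $C=H\times\mathbf R^m_+$. Put*
$$F(x,u)=\Big(\nabla f(x)+\sum_iu_i\nabla g_i(x),\,-g(x)\Big).$$
*Then both methods (1.1), with step sizes as in Section 2, converge strongly to a saddle point.*

*Proof.* The mapping $F$ is monotone on $C$, and $\mathrm{VI}(C,F)$ is the set of saddle points. Lemma 2.1 gives a weak limit $p=(x^*,u^*)$. Since $F$ need not be monotone on the whole space, we add variables. In $G=H\times\mathbf R^m\times\mathbf R^m$ define
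$$\hat C=\{(x,u,s):u\ge0,\ g(x)\le s\},\qquad\hat F(x,u,s)=(\nabla f(x),-s,u).$$
The polynomial mapping $\hat F$ is monotone on $G$. Its derivatives have skew parts of finite rank, so they are essentially angle-bounded.

Write $y_n=(\xi_n,\eta_n)$ and $\nu_n=(0,\chi_n)$, and let $u_{n+1}$ be the second component of $x_{n+1}$. Put
$$\hat y_n=(\xi_n,\eta_n,g(\xi_n)),\quad\hat z_n=(\xi_n,u_{n+1},g(\xi_n)),\quad\hat\nu_n=\Big(\sum_i\eta_{n,i}\nabla g_i(\xi_n),\chi_n,-\eta_n\Big).$$
Then
$$\hat\nu_n\in N_{\hat C}(\hat z_n),\qquad\hat F\hat y_n+\hat\nu_n=(v_n,0),\qquad\langle\hat\nu_n,\hat z_n-\hat y_n\rangle=\langle\nu_n,x_{n+1}-y_n\rangle.$$
The same formulas at $p$ show that $(x^*,u^*,g(x^*))\in\mathrm{VI}(\hat C,\hat F)$. Theorem 3.1, applied to the subspace $H\times\mathbf R^m\times\{0\}$, gives the conclusion. ∎

We finally return to the algorithm of Ceng and Chou. Recall that $\Phi$ is $\alpha$-inverse strongly monotone and $S$ is $\kappa$-strictly pseudocontractive, where $\alpha>0$ and $0\le\kappa<1$, if for all $x,y\in C$,
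$$\langle\Phi x-\Phi y,x-y\rangle\ge\alpha\|\Phi x-\Phi y\|^2,$$
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2.$$

**Theorem 4.4.** *Let $C$ be a polynomial convex set. Let $f,g$ be convex polynomials on $H$, with $\nabla f$ being $L$-Lipschitz on $C$, and put $M=\nabla g+N_C$. Let $\Phi:C\to H$ be $\alpha$-inverse strongly monotone and let $S:C\to C$ be $\kappa$-strictly pseudocontractive. Assume that:*

(i) *$\Phi$ and $I-S$ are restrictions of monotone polynomial mappings of $H$ whose derivatives are all essentially angle-bounded;*

(ii) *some minimizer of $f$ over $C$ is both a zero of $\Phi+M$ and a fixed point of $S$;*

(iii) *$\lambda_n=\lambda\in(0,1/L)$, $\mu_n=\mu\in(0,2\alpha)$, $\alpha_n=\beta>\kappa$ and $\hat\alpha_n=\hat\beta>0$, with $\beta+\hat\beta\le1$.*

*Then, for every $x_0\in C$, the sequence defined by (1.2) and $x_{n+1}=z_n$ converges strongly to a common solution of the three problems.*

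*Proof.* Put $\vartheta=\beta+\hat\beta$, and let $p$ be a common solution. The one-step estimate (2.1), firm nonexpansiveness of the resolvent, and the two defining inequalities above give
$$\begin{aligned}\|t_n-p\|^2&\le\|x_n-p\|^2-(1-\lambda L)\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big),\\ \|\hat t_n-p\|^2&\le\|t_n-p\|^2-\mu(2\alpha-\mu)\|\Phi t_n-\Phi p\|^2-\|t_n-\hat t_n-\mu(\Phi t_n-\Phi p)\|^2,\\ \|x_{n+1}-p\|^2&\le(1-\vartheta)\|x_n-p\|^2+\vartheta\|\hat t_n-p\|^2-(\beta-\kappa)\hat\beta\|\hat t_n-S\hat t_n\|^2.\end{aligned}$$
So $\|x_n-p\|$ is nonincreasing, and all the subtracted squares are summable.

Every weak cluster point is a common solution. This follows from the Minty argument of Lemma 2.1, the maximal monotonicity of $\Phi+M$, and the demiclosedness of $I-S$. By Opial's lemma, $\{x_n\}$ converges weakly to a common solution, which we now take as $p$.

We have $x_n-x_{n+1}=v_n^1+v_n^2+v_n^3+v_n^4$, where
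$$\begin{aligned}v_n^1&=\vartheta(x_n-t_n)\in\vartheta\lambda\nabla f(y_n)+N_C(t_n),\\ v_n^2&=\vartheta\mu(\Phi t_n-\Phi p),\\ v_n^3&=\vartheta(t_n-\hat t_n)-v_n^2\in\vartheta\mu(\Phi p+\nabla g(\hat t_n))+N_C(\hat t_n),\\ v_n^4&=\hat\beta(I-S)\hat t_n.\end{aligned}$$
This is the scheme of Theorem 3.1, with unit steps, the sets $C,H,C,H$, and the mappings
$$\vartheta\lambda\nabla f,\qquad\vartheta\mu(\Phi-\Phi p),\qquad\vartheta\mu(\Phi p+\nabla g),\qquad\hat\beta(I-S).$$
The point $p$ solves all four variational inequalities, and all four derivatives at $p$ are essentially angle-bounded. The normal term in Theorem 3.1(ii) vanishes for $r=2,3,4$. For $r=1$ it is summable by the one-step bound in Lemma 2.1. The other terms are summable by the inequalities above. Hence $x_n\to p$. ∎
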